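# Stochastic Allocation with Vanishing Loss under Finite Variance

Claude

*Autonomous unpublished manuscript*

A stock of a resource is divided among several activities, which then receive i.i.d. demand vectors until one of them runs short. The loss of an allocation is the expected number of demands by which it falls behind the best allocation. We show that, when demands have finite variances, the solution of one concave program has a loss bounded by an explicit constant for every size of stock. If, in addition, no two activities have proportional demands, the loss tends to zero as the stock grows, provided stock and allotments are suitably rounded for lattice demands. Under the same provisos, a known square-root rule has vanishing loss when moments of order 5/2 are finite, and no lower order suffices. With third moments, the optimal value has an explicit three-term expansion. An inventory application is included.

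A STOCK $S$ is to be split among $n$ activities so that the first shortage occurs, on average, as late as possible. Mendelson, Pliskin and Yechiali [11] posed this problem. They proved that the expected number $m(x)$ of demands met by an allocation $x$ is asymptotic to $\min_i x_i/\mu_i$, where $\mu_i$ is the mean demand of activity $i$. Hence proportionate allocation has loss $o(S)$.

The strongest refinement we know is due to Kordalis and Trevezas [8, Theorem 7.4]. For integer demands, which may be Markov-modulated, they find the optimal correction of order $\sqrt S$ under moment conditions. This reduces the loss to $o(\sqrt S)$, and they leave open the rate of their approximation. For the i.i.d. model of [11] with finite variances, we reduce the loss to a constant for every $S$. After proportional activities are merged and lattice allotments rounded, we reduce it to $o(1)$. No smoothness is required, and the covariance matrix may be singular.

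Section 1 defines the rule. Section 2 approximates $m$, first within a constant and then within $o(1)$. Section 3 contains the main results, Theorems 3 and 4, and their closed-form versions. Section 4 treats two activities and an inventory system.

## 1. THE PROBLEM AND THE RULE

Let $V^1,V^2,\dots$ be independent copies of a nonnegative vector $V=(V_1,\dots,V_n)$, where $n\ge2$ and $0<\mu_i=EV_i<\infty$. The components of $V$ may be dependent. For $x\ge0$ put
$$N(x)=\max\{l: V^1+\dots+V^l\le x\},\qquad m(x)=EN(x).$$
If the times between demands are i.i.d. with mean $E\tau$ and independent of the demands, the expected lifetime is $(m(x)+1)E\tau$ [11, Lemma 1]. Let $m^*(S)$ be the supremum of $m(x)$ over the *feasible* allocations, those with $x\ge0$ and $\sum x_i\le S$. The *loss* of $x$ is $m^*(S)-m(x)$.

We measure each allotment in units of its mean demand. Put
$$\bar\mu=\sum_i\mu_i,\quad p_i=\mu_i/\bar\mu,\quad t=S/\bar\mu,\quad X_i=V_i/\mu_i,\quad y_i=x_i/\mu_i,$$
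and write $m(y)$ for $m(x)$. The constraint becomes $p\cdot y\le t$. Further, let
$$g(z)=\min_i z_i,\quad \|z\|=\max_i|z_i|,\quad \sigma_i^2=\operatorname{Var}X_i,\quad Q=\sum_iEV_i^2/\mu_i^2 .$$
The Euclidean norm is $|z|$, and $\mathbf 1=(1,\dots,1)$. Unspecified constants may depend on the law of $V$.

Let $W^l=\sum_{j\le l}(X^j-\mathbf 1)$, $M_l=g(y-W^l)$ and $\nu=N+1$. Since demands are nonnegative,
$$\{l<\nu\}=\{M_l\ge l\}.\tag{1}$$
The function $L_k(y)=Eg(y-W^k)$ is concave on $\mathbb R^n$, and $L_k\le g$. Our rule chooses any solution $\hat y$ of
$$L^*=\max\{L_k(y): y\ge0,\ p\cdot y\le t\},\qquad k=\lfloor t\rfloor+1.\tag{2}$$
Replacing $W^k$ by zero in (2) gives the program solved in [11].

To compare $m$ with $L_k$, define
$$\ell(z)=g(z)-Eg(z-W^1),\qquad R=\nu-M_\nu .$$
Then $0\le\ell\le E\|W^1\|$. Let $R_i$ be the excess over $y_i$ of the first partial sum of the $X_i^j$ that exceeds $y_i$. The variable $R$ is the largest $R_i$ among the activities failing at demand $\nu$, so $0\le R\le\sum R_i$.

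**LEMMA 1.** *For $y\ge0$ and every integer $k\ge0$, we have $m(y)+1=L_k(y)+ER-\Sigma_k(y)$, where*
$$\Sigma_k(y)=\sum_{l\ge0}E\big[\ell(y-W^l)\,\big(1\{M_l\ge l\}-1\{l<k\}\big)\big].\tag{3}$$

*Proof.* Given the first $l$ demands, $M_{l+1}-M_l$ has mean $-\ell(y-W^l)$ and absolute mean at most $E\|W^1\|$. Since $E\nu<\infty$, Fubini's theorem gives $EM_\nu=M_0-\sum_lE[\ell(y-W^l);\,l<\nu]$. The same holds with $k$ in place of $\nu$. Subtract, and use (1) and $E\nu=EM_\nu+ER$. ∎

## 2. APPROXIMATION OF $m(y)$

We first bound the two corrections in Lemma 1, and then find their limits.

Hunter [6] studied the square-root behavior of the renewal function in two dimensions. Carlsson and Wainger [4] and Keener [7] expanded multidimensional renewal measures under stronger moment and regularity conditions than ours. Patch, Nazarathy and Taimre [12] used a corrected covariance to approximate an expected minimum numerically. Our treatment of the excess follows nonlinear renewal theory [9]; for integer demands, its limit law is contained in [8, Theorem 6.2]. The function $\ell$ plays the part of the local time in Tanaka's formula.

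Suppose $E\|V\|^\alpha<\infty$, where $1<\alpha\le2$. Then there is a constant $v$ with
$$E\|W^l\|^\alpha\le vl\quad\text{for all } l.\tag{4}$$
For $\alpha=2$ we take $v=\sum\sigma_i^2=Q-n$. For $\alpha<2$, the von Bahr–Esseen inequality [2] allows $v=2\sum E|X_i-1|^\alpha$.

**LEMMA 2.** *Under (4), for all $z\in\mathbb R^n$, $l\ge0$ and $u\ge0$,*
$$E[\ell(z-W^l);\,\|W^l\|\ge u]\le v^{1/\alpha}(l+1)^{1/\alpha-1}\min\{1,\,3vl/u^\alpha\},\tag{5}$$
*where the minimum is read as 1 if $u=0$.*

*Proof.* Let $J$ be the least index minimizing $z_i-W_i^{l+1}$. Then $g(z-W^l)-g(z-W^{l+1})\le X_J^{l+1}-1$. The index $J$ is a function of $W^{l+1}$, and by symmetry $E[X^{l+1}-\mathbf 1\mid W^{l+1}]=W^{l+1}/(l+1)$. Hence
$$E\ell(z-W^l)\le E\|W^{l+1}\|/(l+1)\le v^{1/\alpha}(l+1)^{1/\alpha-1}.$$
Next split $W^l$ into independent sums $W'$ and $W''$ of $\lfloor l/2\rfloor$ and $\lceil l/2\rceil$ terms, so that $\|W^l\|^\alpha\le2\|W'\|^\alpha+2\|W''\|^\alpha$. Conditioning on one sum and applying the preceding bound to the other gives
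$$E[\ell(z-W^l)\|W^l\|^\alpha]\le 2vl\cdot\sqrt2\,v^{1/\alpha}(l+1)^{1/\alpha-1}.$$
Markov's inequality completes the proof. ∎

**THEOREM 1.** *Let $y\ge0$ and $j=\lfloor g(y)\rfloor+1$. If $Q<\infty$, then*
$$-7v-\sqrt v\le m(y)+1-L_j(y)\le 7v+\sqrt v+Q.\tag{6}$$
*If $E\|V\|^\alpha<\infty$ with $1<\alpha<2$, then $m(y)-L_j(y)=O((1+\|y\|)^{2-\alpha})$.*

*Proof.* Put $\gamma=g(y)$, so that $l<j$ means $l\le\gamma$. Since $|M_l-\gamma|\le\|W^l\|$, the two indicators in $\Sigma_j(y)$ differ only if $\|W^l\|\ge|l-\gamma|$. They agree for $l=0$.

Let $Q<\infty$. We have $(l-\gamma)^2\ge l(\sqrt l-\sqrt\gamma)^2$. By (5), the $l$th term of $\Sigma_j(y)$ therefore has modulus at most $\sqrt{v/(l+1)}\,f(\sqrt l)$, where
$$f(s)=\min\{1,\,3v/(s-\sqrt\gamma)^2\}.$$
This bound is at most $2\sqrt v\int_{\sqrt l}^{\sqrt{l+1}}f$ if $l\le\gamma-1$, and at most $2\sqrt v\int_{\sqrt{l-1}}^{\sqrt l}f$ if $l\ge\gamma+1$. On each side of $\sqrt\gamma$ the integral of $f$ is at most $2\sqrt{3v}$. At most one term on each side is not covered, and its modulus is at most $\sqrt v$.

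The terms with $l\le\gamma$ are nonpositive and the others are nonnegative. Hence $|\Sigma_j(y)|\le4\sqrt3\,v+\sqrt v$. Lorden's inequality [10] states that $ER_i\le EX_i^2$, so $0\le ER\le Q$. Now (6) follows from Lemma 1.

Let $\alpha<2$. By (5), the terms with $l\le\gamma/2$ contribute $O((1+\gamma)^{1+1/\alpha-\alpha})$, and those with $\gamma/2<l\le2\gamma$ contribute $O((1+\gamma)^{2/\alpha-1})$. Both exponents are below $2-\alpha$. For $l>2\gamma$, the event $M_l\ge l$ forces some $W_i^l<-l/2$. This has exponentially small probability because $X_i\ge0$, so these terms contribute $O(1)$. Finally, the renewal measure of $X_i$ is bounded on unit intervals, so
$$ER_i\le C\sum_{r=0}^{\lfloor y_i\rfloor}E(X_i-r)^+=O((1+y_i)^{2-\alpha}).\qquad∎$$

For the rest of this section we assume

**(A)** $Q<\infty$, and no two of the $X_i$ are almost surely equal.

The second condition can always be arranged. If $X_i=X_j$ almost surely, it is optimal to take $y_i=y_j$, and the two activities can be merged.

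Let $h_i$ be the largest $h>0$ with $X_i\in h\mathbb Z$ almost surely, and let $h_i=0$ if there is none. Call $y$ *reduced* if $y_i\in h_i\mathbb Z$ whenever $h_i>0$. Rounding $y$ down to a reduced vector does not change $m(y)$.

Let $d$ be the rank of the covariance matrix of $X$. Write $X-\mathbf 1=B\zeta$, where $\zeta\in\mathbb R^d$ has mean zero and identity covariance. The matrix $B$ has rank $d$, and its rows $b_i$ are distinct by (A). Then $W^l=BZ^l$, where $Z^l$ is a sum of $l$ independent copies of $\zeta$. Let $\eta$ be standard normal in $\mathbb R^d$ with density $\varphi$, and put $\xi=B\eta$.

We consider any sequence of pairs $(k,y)$ such that
$$k\to\infty,\qquad y\text{ is reduced},\qquad a^k:=(y-k\mathbf 1)/\sqrt k\to a\in(-\infty,\infty]^n,\qquad g(a)<\infty.\tag{7}$$
Let $I=I(a)$ be the almost surely unique index minimizing $a_i-\xi_i$.

**LEMMA 3.** *Under (A) and (7), $ER\to\frac12E[1+\sigma_I^2+h_I]$.*

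*Proof.* We use the following classical fact [5, Chapter 2]. As a level tends to infinity (through multiples of $h_i$ if $h_i>0$), the excess of the partial sums of $X_i$ over it converges in law. Its mean converges to the mean $(1+\sigma_i^2+h_i)/2$ of the limit law. In particular the $R_i$, and hence $R$, are uniformly integrable along (7).

Put $k_\pm=k\pm\lfloor k^{3/4}\rfloor$ and $\theta=M_{k_-}$. Let $J$ be the least index with $y_J-W_J^{k_-}=\theta$. By the central limit theorem, $P(J=i)\to P(I=i)$. By that theorem and Kolmogorov's inequality, the following events have probability tending to one:

* $F=\{|\theta-k|\le k^{2/3}\}$;
* $y_i-W_i^{k_-}\ge\theta+3k^{2/5}$ for all $i\ne J$;
* $\|W^l-W^{k_-}\|\le k^{2/5}$ for $k_-\le l\le k_+$.

When all three occur and $k$ is large, activity $J$ has failed by demand $\lfloor\theta+k^{2/5}\rfloor+1$ and no other activity has. Then $R=R_J$. By uniform integrability,
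$$ER=\sum_iE[R_i;\,F,\ J=i]+o(1).$$
The event $F\cap\{J=i\}$ is determined by the first $k_-$ demands. On it, activity $i$ then has $\theta-k_-$ units left. This amount tends to infinity uniformly, and it lies in $h_i\mathbb Z$ if $h_i>0$. Conditioning on these demands and using the classical fact gives the result. ∎

The series (3) requires a local limit theorem. Summing over time allows us to prove one without any lattice or smoothness condition. For $b\in\mathbb R^d\setminus\{0\}$ and fixed $s_1<s_2$, put
$$\lambda_b(w)=E(w+b\cdot\zeta)^+-w^+,\qquad \mathcal T_k=\{l: s_1\le(l-k)/\sqrt k<s_2\}.$$
Let $\mathcal H$ denote $(d-1)$-dimensional surface measure, which is counting measure if $d=1$.

**LEMMA 4.** *If $w_k/\sqrt k\to w\in\mathbb R$, then for every bounded continuous $f$,*
$$\sum_{l\in\mathcal T_k}E\big[\lambda_b(b\cdot Z^l-w_k)f(Z^l/\sqrt k)\big]\to(s_2-s_1)\frac{|b|}2\int_{b\cdot z=w}f\varphi\,d\mathcal H.\tag{8}$$

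*Proof.* Since $\lambda_b\ge0$, both sides are integrals of $f$ against finite measures. By Lévy's continuity theorem it suffices to take $f(z)=e^{\mathrm iu\cdot z}$.

Let $\chi$ be the characteristic function of $\zeta$. The function $\lambda_b$ is continuous, has integral $|b|^2/2$, and has as second derivative the law of $-b\cdot\zeta$ minus the unit mass at zero. Its Fourier transform is thus $(1-\chi(\theta b))/\theta^2$, which is integrable. By inversion, the left side of (8) equals
$$\frac1{2\pi}\int\frac{1-\chi(\theta b)}{\theta^2}\,e^{-\mathrm i\theta w_k}\sum_{l\in\mathcal T_k}q^l\,d\theta,\qquad q=\chi(\theta b+u/\sqrt k).$$

Choose $\delta>0$ so that $|\chi(z)|\le e^{-|z|^2/4}$ for $|z|\le2\delta|b|$. On $|\theta|\le\delta$ substitute $\theta=r/\sqrt k$. For large $k$ the new integrand is bounded by $Ce^{-|rb+u|^2/8}$, so this part tends to
$$(s_2-s_1)\frac{|b|^2}{4\pi}\int e^{-\mathrm irw-|rb+u|^2/2}\,dr.$$
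By Fourier inversion in the direction $b$, this is the right side of (8).

On $|\theta|>\delta$ the sum nearly telescopes:
$$\Big|(1-\chi(\theta b))\sum q^l\Big|\le\Big|(1-q)\sum q^l\Big|+\frac{|u|}{\sqrt k}\,\#\mathcal T_k=O(1),$$
uniformly in $\theta$. Since $b\cdot\zeta$ is nondegenerate, $|\chi(\theta b)|<1$ outside a countable set, and there $\sum q^l\to0$. This part therefore tends to zero, with dominating function $C/\theta^2$. ∎

**LEMMA 5.** *Under (A) and (7), $\Sigma_k(y)\to\frac12E[\sigma_I^2+\xi_I(a_I-\xi_I)]$.*

*Proof.* Put $\psi(z)=g(a-Bz)$, and consider the polyhedral cells $\Omega_i=\{z:a_i-b_i\cdot z=\psi(z)\}$. Let $\Lambda$ be the measure equal to $\frac12|b_i-b_j|\varphi\,d\mathcal H$ on each facet shared by two $d$-dimensional cells $\Omega_i,\Omega_j$, and zero elsewhere.

(i) We show that the measures defined by
$$\int f\,d\Lambda_k=\sum_{l\in\mathcal T_k}E[\ell(y-W^l)f(Z^l/\sqrt k)]$$
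converge weakly to $(s_2-s_1)\Lambda$. By (5) they are bounded and tight. Let $\Lambda'$ be a subsequential limit.

Fix $z_0$, and let $J$ be the set of indices attaining the minimum in $\psi(z_0)$. Let $\ell_J$ be the function $\ell$ for the activities in $J$ alone. There is $\delta>0$ such that, for $z$ near $z_0$ and large $k$, each coordinate of $y-\sqrt kBz$ outside $J$ exceeds each coordinate in $J$ by $2\delta\sqrt k$. At these points
$$0\le\ell-\ell_J\le2E(\|W^1\|-\delta\sqrt k)^+=o(k^{-1/2}).$$
Since $\#\mathcal T_k=O(\sqrt k)$, we may replace $\ell$ by $\ell_J$ in computing $\Lambda'$ near $z_0$.

If $i$ minimizes $u_i$ over $J$, then $\ell_J(u)=E\max_{j\in J}(W_j^1-W_i^1-u_j+u_i)$. It follows that
$$\ell_J\le\sum_{\{i,j\}\subset J}\ell_{\{i,j\}},\qquad \ell_{\{i,j\}}(y-BZ)=\lambda_{b_j-b_i}\big((b_j-b_i)\cdot Z-y_j+y_i\big).\tag{9}$$
For $i\ne j$ with $a_i,a_j$ finite, let $\Pi_{ij}$ be the hyperplane $(b_j-b_i)\cdot z=a_j-a_i$. By (9) and Lemma 4, $\Lambda'$ is locally bounded by a multiple of surface measure on these hyperplanes. Thus neither $\Lambda'$ nor $\Lambda$ charges the set of points lying on two distinct hyperplanes. It remains to compare them near a point $z_0$ outside that set.

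If $J$ has one element, both measures vanish near $z_0$. Otherwise all the hyperplanes indexed by pairs in $J$ contain $z_0$, and so coincide. The vectors $b_r$, $r\in J$, then lie on a segment, with endpoints $b_i,b_j$ say. With $b=b_j-b_i$ and $w=a_j-a_i$, we have
$$b_r=b_i+c_rb,\qquad a_r=a_i+c_rw\qquad(r\in J)$$
for distinct numbers $c_r\in[0,1]$.

The function $s\mapsto\min_{r\in J}(y_r-c_rs)$ is concave and piecewise linear, with slope falling from $0$ to $-1$. It therefore equals $y_i-\int(s-w')^+\pi_k(dw')$ for a probability measure $\pi_k$. This measure is carried by the finitely many points $(y_r-y_{r'})/(c_r-c_{r'})$, each of which is $\sqrt k\,(w+o(1))$. Hence
$$\ell_J(y-BZ)=\int\lambda_b(b\cdot Z-w')\,\pi_k(dw').$$
The only $d$-dimensional cells near $z_0$ are $\Omega_i$ and $\Omega_j$. Lemma 4 now gives $\Lambda'=(s_2-s_1)\Lambda$ near $z_0$, as required.

(ii) Fix $H>0$, and put $z=Z^l/\sqrt k$ and $s=(l-k)/\sqrt k$. Weight the law of $(z,s)$ by $\ell(y-W^l)$ and sum over the $l$ with $-H\le s<H$. By (i), applied to all subintervals, the resulting measures converge weakly to $\Lambda(dz)\,ds$ on this range.

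The difference of indicators in (3) is $1\{g(a^k-Bz)\ge s\}-1\{s<0\}$, and $g(a^k-Bz)\to\psi(z)$ locally uniformly. The limit measure does not charge the sets $s=\psi(z)$ and $s=0$. So this part of (3) tends to $\int\max\{-H,\min(\psi,H)\}\,d\Lambda$.

For $H>2|g(a)|$ and large $k$, the indicators in the remaining terms differ only if $\|W^l\|\ge|l-k|/2$. By (5), those terms total at most
$$C\sum_{|l-k|\ge H\sqrt k}\frac{\sqrt k+\sqrt{|l-k|}}{(l-k)^2}\le\frac{C'}H+o(1).$$
Letting $H\to\infty$ gives $\Sigma_k(y)\to\int\psi\,d\Lambda$.

(iii) On each $d$-dimensional cell $\Omega_i$, apply the divergence theorem to the field $\psi\varphi\,b_i$. Its divergence is $-(\sigma_i^2+\psi\,b_i\cdot z)\varphi$. The outer normal on the facet shared with $\Omega_j$ is $(b_j-b_i)/|b_j-b_i|$, so the two flux densities on that facet add to $-|b_i-b_j|\psi\varphi$. Summing over the cells gives $2\int\psi\,d\Lambda=E[\sigma_I^2+\xi_I\psi(\eta)]$. Finally, $\psi(\eta)=a_I-\xi_I$. ∎

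**THEOREM 2.** *Under (A) and (7),*
$$m(y)=L_k(y)+K(a)+o(1),\qquad K(a)=\tfrac12E\big[h_I-1+\xi_I(\xi_I-a_I)\big].\tag{10}$$

*Proof.* Substitute Lemmas 3 and 5 in Lemma 1. ∎

The function $K$ is continuous, by dominated convergence, and infinite coordinates are allowed in (7). A subsequence argument therefore shows that $m(y)-L_k(y)-K(a^k)\to0$ uniformly over reduced $y$ as $g(y)\to\infty$, where $k=\lfloor g(y)\rfloor+1$. Thus Theorem 2 covers every direction considered in [11].

With a third moment, $L_k$ can itself be expanded. Put
$$G_k(a)=Eg(a-W^k/\sqrt k),\qquad G(a)=Eg(a-\xi),$$
so that $L_k(s\mathbf 1+\sqrt ka)=s+\sqrt k\,G_k(a)$. For $\theta>0$ the function $F_\theta(z)=Eg(a-Bz-\sqrt\theta\,\xi)$ is smooth, and we define
$$\kappa(a)=\tfrac16E\big[D^3F_1(0)(\zeta,\zeta,\zeta)\big].$$
We shall use the Kolmogorov–Rogozin inequality [13, Chapter III]: a sum $T_j$ of $j\ge1$ i.i.d. nondegenerate real variables satisfies
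$$\sup_wP(|T_j-w|\le s)\le C(1+s)/\sqrt j\qquad(s\ge0).\tag{11}$$

**LEMMA 6.** *If (A) holds, $E\|V\|^3<\infty$ and $a^k\to a\in\mathbb R^n$, then $\sqrt k\,(G_k(a^k)-G(a^k))\to\kappa(a)$.*

*Proof.* We use Lindeberg's replacement method. Put $f_l(z)=Eg(\sqrt k\,a^k-Bz-\sqrt l\,\xi)$. The quantity in question equals
$$\sum_{l=0}^{k-1}E\big[f_l(Z^{k-l-1}+\zeta)-f_l(Z^{k-l-1}+\eta)\big],$$
with $\zeta,\eta$ independent of $Z^{k-l-1}$. Let $r(z)$ be the distance from $z$ to the hyperplanes on which two coordinates of $\sqrt k\,a^k-Bz$ agree.

The gradient of $f_0$ is bounded, and it is constant on the open ball of radius $r(z)$ about $z$. Hence $|Ef_0(z+\zeta)-f_0(z)|\le CE[|\zeta|;\,|\zeta|\ge r(z)]$, and likewise for $\eta$. By (11), $r(Z^{k-1})\to\infty$ in probability, so the term $l=0$ tends to zero.

For $l\ge1$, put one derivative on $f_0$ and two on the normal density. Since $\int D^2\varphi=0$,
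$$|D^3f_l(z)|\le\frac Cl\int_{|u|\ge r(z)/\sqrt l}|D^2\varphi(u)|\,du\le\frac{C'}l\,e^{-r(z)^2/(4l)}.$$
It follows that $E|D^3f_l(Z^{k-l-1}+u)|\le C/\sqrt{lk}$ uniformly in $u$, by (11) for $l\le k/2$ and trivially for $l>k/2$. The first two moments of $\zeta$ and $\eta$ agree, so Taylor's formula with integral remainder bounds the $l$th term by $C/\sqrt{lk}$.

If $l/k\to\theta\in(0,1)$, then $kD^3f_l(\sqrt kz)\to D^3F_\theta(z)$ boundedly and locally uniformly. Also $ED^3F_\theta(\sqrt{1-\theta}\,\eta)=D^3F_1(0)$, and the third moments of $\eta$ vanish. By the same Taylor formula and the central limit theorem, $k$ times the $l$th term tends to $\kappa(a)$. Dominated convergence in $\theta$, with bound $C\theta^{-1/2}$, completes the proof. ∎

## 3. NEARLY OPTIMAL ALLOCATION

From now on $k=\lfloor t\rfloor+1$, and $\hat y$ solves (2).

**THEOREM 3.** *If $Q<\infty$, then for every $S\ge0$,*
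$$m^*(S)-m(\hat y)\le18\sum_iEV_i^2/\mu_i^2 .$$
*If $E\|V\|^\alpha<\infty$ with $1<\alpha<2$, the loss of $\hat y$ is $O(S^{2-\alpha})$ as $S\to\infty$.*

*Proof.* Let $Q<\infty$. Since $L_l(y)-L_{l+1}(y)=E\ell(y-W^l)$, Lemma 2 gives, for all $y\in\mathbb R^n$ and $j\le k$,
$$0\le L_j(y)-L_k(y)\le2\sqrt v\,(\sqrt k-\sqrt j).\tag{12}$$
Also $L^*\ge L_k(t\mathbf 1)\ge t-\sqrt{vk}$.

Let $y$ be feasible and put $j=\lfloor g(y)\rfloor+1$, so that $j\le k$. If $g(y)\le t-\sqrt{vk}$, then $L_j(y)\le g(y)\le L^*$. Otherwise $\sqrt k-\sqrt j\le(k-j)/\sqrt k\le\sqrt v+1$, and (12) gives $L_j(y)\le L^*+2v+2\sqrt v$. For $y=\hat y$, (12) also gives $L_j(\hat y)\ge L^*$. By (6),
$$L^*-7v-\sqrt v\le m(\hat y)+1\le m^*(S)+1\le L^*+9v+3\sqrt v+Q.\tag{13}$$
The loss is thus at most $16v+4\sqrt v+Q\le17v+4+Q\le18Q$.

For $\alpha<2$, use the same two cases with $(vk)^{1/\alpha}$ in place of $\sqrt{vk}$. In the second case $k-j=O(k^{1/\alpha})$, so (5) gives $L_j(y)-L_k(y)=O(k^{2/\alpha-1})$. Since $\|y\|=O(t)$ for feasible $y$, the second part of Theorem 1 gives the result. ∎

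For bounded demands the dependence on $n$ is at most logarithmic. If every $X_i\le\beta$, then $R\le\beta$, and Hoeffding's inequality gives (4) with $\alpha=2$ and $v=\beta^2(1+\log2n)/2$. The same proof then bounds the loss by $16v+4\sqrt v+\beta\le12\beta^2(1+\log2n)$.

To pass from bounded to vanishing loss, we show that the term $K$ in (10) has the same limit at all good allocations. When the vector $(\xi_i-\xi_n)_{i<n}$ is nonsingular, the uniqueness, balance condition and quadratic growth below are due to Kordalis and Trevezas [8, Section 7]. The maximization is a form of the dual transportation problem studied in [1]. Our proof also covers singular covariances.

**LEMMA 7.** *Under (A), $G$ has a unique maximizer $a^*$ on the hyperplane $p\cdot a=0$. It satisfies $P(I(a^*)=i)=p_i$ for all $i$, and there is $c_0>0$ such that*
$$G(a^*)-G(a^*+u)\ge c_0\min\{\|u\|^2,\|u\|\}\qquad(p\cdot u=0).\tag{14}$$

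*Proof.* On the hyperplane, $G(a)\le g(a)\le-\|a\|\min_ip_i$, so a maximizer $a^*$ exists. The gradient of $G$ is the probability vector $(P(I=i))_i$. At $a^*$ it is parallel to $p$, and hence equals $p$.

Let $p\cdot u=0$, $u\ne0$ and $\delta=\|u\|/(2n)$. There is a nonempty proper set $J$ with $u_i-u_j\ge2\delta$ for all $i\in J$, $j\notin J$. Put
$$\Theta(z)=\min_{j\notin J}(a_j^*-b_j\cdot z)-\min_{i\in J}(a_i^*-b_i\cdot z).$$
With $I=I(a^*)$ we have $Eu_I=0$, and so
$$G(a^*)-G(a^*+u)=E\big[(a^*+u-\xi)_I-g(a^*+u-\xi)\big]\ge\delta\,P(0<\Theta(\eta)<\delta).$$
The function $\Theta$ is Lipschitz, and it takes both signs because all $p_i>0$. Choose two balls of equal radius, with $\Theta<0$ on one and $\Theta>\delta_0>0$ on the other. Each segment joining corresponding points of the balls meets $\{0<\Theta<\delta\}$ in length at least a constant times $\min(\delta,\delta_0)$. By Fubini's theorem, the last probability has a lower bound of the same form. There are finitely many sets $J$, so (14) follows, and with it uniqueness. ∎

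Lattice demands call for two conventions. Call $S$ *usable* if $t$ lies in the closure of the group $\{p\cdot y: y\in\mathbb R^n\text{ reduced}\}$. Every $S$ is usable unless all the $V_i$ are multiples of a common unit. In that case the usable stocks are the multiples of the largest such unit, and rounding $S$ down to one does not change $m^*$.

Let $S\to\infty$ through usable values, and let $y=y(t)$ satisfy $p\cdot y=t$ and $y/t\to\mathbf 1$. A *rounding* of $y$ is a family of reduced feasible vectors $y'$ with
$$\|y'-y\|=o(t^{1/4}),\qquad t-p\cdot y'\to0 .$$
Roundings exist. Indeed, after $y$ is rounded down to a reduced vector, the unused budget lies in a fixed bounded part of the closure above. For each $\varepsilon>0$, finitely many reduced vectors suffice to fill any such gap from below to within $\varepsilon$. Now let $\varepsilon\to0$ slowly.

If all $h_i=0$, one may take $y'=y$. If every $V_i$ has span 1, one may round the $x_i$ up or down while preserving their sum.

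**THEOREM 4.** *Assume (A), and let $S\to\infty$ through usable values. Then the loss of every rounding of $\hat y$ tends to zero, and*
$$m^*(S)=L^*+K(a^*)+o(1).$$

*Proof.* The function $\Psi_k(y)=L_k(y)-p\cdot y$ equals $\sqrt k\,G_k(a)$ at $y=s\mathbf 1+\sqrt ka$, where $p\cdot a=0$. On this hyperplane $G_k(a)\le-\|a\|\min_ip_i$, while $G_k(0)\ge-\sqrt v$. The maximizers of $G_k$ there are thus uniformly bounded, and for large $t$ the constraint $y\ge0$ in (2) is inactive. With $\Delta_k=\max\Psi_k-\Psi_k\ge0$, we then have
$$L^*-L_k(y)=(t-p\cdot y)+\Delta_k(y).\tag{15}$$

By the central limit theorem and uniform integrability, $G_k\to G$. The convergence is locally uniform because these functions are 1-Lipschitz. So (15) and Lemma 7 show that, for feasible $y$,
$$L^*-L_k(y)=O(1)\quad\text{implies}\quad(y-k\mathbf 1)/\sqrt k\to a^*.\tag{16}$$

Choose a reduced feasible $y$ with loss at most $1/t$, and put $j=\lfloor g(y)\rfloor+1$. By (6) and (13),
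$$g(y)\ge L_j(y)\ge L^*-O(1)\ge t-O(\sqrt t).$$
Then (12) gives $L_k(y)\ge L^*-O(1)$. By (16) and Theorem 2,
$$m^*(S)=L_k(y)+K(a^*)+o(1)\le L^*+K(a^*)+o(1).$$

It remains to control the effect of rounding. The second difference $2g(z)-g(z+u)-g(z-u)$ is at most $2\|u\|$, and it vanishes unless two coordinates of $z$ are within $2\|u\|$ of each other. Take $z=y-W^k$ and apply (11) to each $W_i^k-W_j^k$. Since $\Delta_k(y-u)\ge0$, we obtain for all $y$ and $u$
$$\Delta_k(y+u)\le2\Delta_k(y)+C\|u\|(1+\|u\|)/\sqrt k.\tag{17}$$
As $\Delta_k(\hat y)=0$, every rounding $y'$ of $\hat y$ has $L_k(y')=L^*-o(1)$. By (16) and Theorem 2, $m(y')=L^*+K(a^*)+o(1)$, which matches the upper bound. ∎

Theorems 2 and 4 together show that, for reduced feasible $y$ with $(y-k\mathbf 1)/\sqrt k\to a^*$,
$$m^*(S)-m(y)=L^*-L_k(y)+o(1).\tag{18}$$
We apply this to the *square-root rule* $y^\circ=t\mathbf 1+\sqrt t\,a^*$, which is the correction found in [8].

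**THEOREM 5.** *Assume (A), and let $S\to\infty$ through usable values.*

*(a) If $E\|V\|^{5/2}<\infty$, the loss of every rounding of $y^\circ$ tends to zero.*

*(b) For each $\alpha\in(2,5/2]$ there is a continuous demand law with $n=2$, having finite moments of all orders below $\alpha$, for which the loss of $y^\circ$ is eventually at least a positive constant times $S^{5/2-\alpha}$.*

*(c) If $E\|V\|^3<\infty$, then*
$$m^*(S)=t+G(a^*)\sqrt t+K(a^*)+\kappa(a^*)+o(1).$$

*Proof.* (a) Let $\rho_k$ be the supremum of $|P(Z^k/\sqrt k\in\Omega)-P(\eta\in\Omega)|$ over convex Borel sets $\Omega$. For standardized i.i.d. summands, this distance is at most a dimensional constant times their third absolute moment divided by $\sqrt k$ [3].

Put $\zeta'=\zeta1\{|\zeta|\le\sqrt k\}$. By dominated convergence, each of
$$kP(\zeta\ne\zeta'),\qquad\sqrt k\,|E\zeta'|,\qquad|\operatorname{Cov}\zeta'-\mathrm{Id}|,\qquad E|\zeta'|^3/\sqrt k$$
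is $o(k^{-1/4})$. Near the standard normal law, the total variation distance between normal laws is Lipschitz in the mean and covariance. Applying [3] to the standardized $\zeta'$ therefore gives $\rho_k=o(k^{-1/4})$.

At almost every $a$, the $i$th partial derivative of $G_k-G$ is the difference between the two probabilities of the convex cell $\Omega_i$. Hence $G_k-G$ is $n\rho_k$-Lipschitz. By (14), for large $k$ and $p\cdot u=0$,
$$G_k(a^*+u)-G_k(a^*)\le n\rho_k\|u\|-c_0\min\{\|u\|^2,\|u\|\}\le C\rho_k^2 .$$
Thus $\Delta_k(t\mathbf 1+\sqrt k\,a^*)\le C\sqrt k\,\rho_k^2\to0$. Since $\sqrt k-\sqrt t\to0$, the claim follows from (15), (17) and (18).

(b) Let $V_1=X_1$ and $V_2=X_2$ be independent with mean 1, where $P(X_1>s)=(1+s/(\alpha-1))^{-\alpha}$ and $X_2$ is exponential. Then $p=(\frac12,\frac12)$ and $a^*=0$. Let $\chi$ now be the characteristic function of $Y=X_1-X_2$, so that $|\chi(\theta)|^2\le1/(1+\theta^2)$. Since $EY=0$, for $\theta>0$ we have
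$$\operatorname{Im}\chi(\theta)=-\int_0^\infty\theta(1-\cos\theta s)\,[P(Y>s)-P(Y<-s)]\,ds.$$
The bracket is asymptotic to a positive multiple of $s^{-\alpha}$. Hence $\theta^{-\alpha}\operatorname{Im}\chi(\theta)$ is bounded, and it tends to some $-c_1<0$ as $\theta\downarrow0$.

Put $T_k=W_1^k-W_2^k$. The inversion formula gives
$$\beta_k:=P(T_k\le0)-\tfrac12=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\chi(\theta)}\theta\sum_{r=0}^{k-1}\chi(\theta)^r\,\overline{\chi(\theta)}^{\,k-1-r}\,d\theta.$$
Substitute $\theta=s/\sqrt k$. Dominated convergence, with bound $Cs^{\alpha-1}(1+s^2)^{-2}$ for $k\ge5$, yields
$$k^{\alpha/2-1}\beta_k\to\frac{c_1}\pi\int_0^\infty s^{\alpha-1}e^{-s^2EY^2/2}\,ds>0 .$$

The function $f(s)=L_k(t+s,t-s)$ has derivative $1-2P(T_k\le2s)$, so $f'(0)=-2\beta_k$. The density of $T_k$ is at most $C/\sqrt k$, because this is true of the shifted gamma variable $W_2^k$. Hence $|f''|\le4C/\sqrt k$, and $L^*-f(0)$ is at least a positive constant times $\sqrt k\,\beta_k^2$. Now apply (18).

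(c) Write $\hat y=t\mathbf 1+\sqrt k\,\hat a$. Then $p\cdot\hat a=0$, and $\hat a\to a^*$ by (16). We have $G_k(a^*)\le G_k(\hat a)$ and $G(\hat a)\le G(a^*)$. Applying Lemma 6 at both points gives $L^*=t+\sqrt k\,G(a^*)+\kappa(a^*)+o(1)$. Theorem 4 completes the proof. ∎

Taking $\alpha$ close to 2 in (b) shows that finite variance does not give the square-root rule a loss $O(S^{1/2-\varepsilon})$ for any fixed $\varepsilon>0$. On the same examples, the loss of $\hat y$ tends to zero.

## 4. APPLICATIONS

The problem in [11] arose from dividing computer storage among files. For two files, under the hypotheses of Theorem 5(c), all the coefficients are elementary. Put $Y=X_1-X_2$ and $\sigma^2=EY^2$. Let $\varphi$ now be the standard normal density on the line, and let $z$ be its $p_2$-quantile.

By Lemma 7, $a^*=\sigma z\,(p_2,-p_1)$, and $I=1$ exactly when $\eta_1:=(\xi_1-\xi_2)/\sigma$ exceeds $z$. Write $\xi_i=\operatorname{Cov}(X_i,Y)\eta_1/\sigma+\xi_0$, where $\xi_0$ is independent of $\eta_1$. Integrating over $\eta_1$ gives $G(a^*)$ and $K(a^*)$, and differentiating $F_1$ gives $\kappa(a^*)=-z\varphi(z)EY^3/(6\sigma^2)$. The result is
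$$m^*(S)=t-\sigma\varphi(z)\sqrt t+\frac{\sum_ip_i(\sigma_i^2+h_i)-1}2+z\varphi(z)\left[\frac{\operatorname{Cov}(p\cdot X,Y)}2-\frac{EY^3}{6\sigma^2}\right]+o(1).$$

In the example of [11], $V_1$ and $V_2$ are independent and uniform on $\{2,4\}$. For even $S$ we get
$$m^*(S)=\frac S6-\frac13\sqrt{\frac S{6\pi}}-\frac19+o(1).$$
At $S=24$, one, two and three terms give $4$, $3.624$ and $3.513$. Direct computation at $x=(12,12)$ gives $m(x)=3.508$.

We turn to the inventory system of [11, Section 4]. Whenever one of $n$ installations runs short, all are restored to the levels $x$ at an order cost $A$. Stock is held at cost $c$ per unit per unit time, and the total $S=\sum x_i$ is now also a decision. The policy proposed in [11] takes the lot size $S_0=\sqrt{2\bar\mu A/(cE\tau)}$ and divides it proportionately.

**COROLLARY 1.** *Assume (A), and let the order cost $A\to\infty$ with the other data fixed. If $S_0$ is divided according to (2), the long-run average cost exceeds its infimum over all $x\ge0$ by $O(1)$. If $S_0$ is divided proportionately and $a^*\ne0$, the excess is of exact order $A^{1/4}$.*

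*Proof.* Put $t=p\cdot y$, $t_0=S_0/\bar\mu$, $U=E\nu$ and $D_l=l+p\cdot W^l$. By the renewal-reward theorem, the average cost divided by $c\bar\mu$ is
$$\Phi(y)=\Big(E\sum_{l<\nu}(t-D_l)+t_0^2/2\Big)\Big/U .$$
Summing the increments of $(t-D_l)^2$ up to $\nu$ gives
$$E(t-D_\nu)^2=t^2-2E\sum_{l<\nu}(t-D_l)+U\,E(p\cdot X)^2 .$$
By Wald's identities, $ED_\nu=U$, $E\|W^\nu\|^2\le vU$ and $ER^2\le E\sum_{l\le\nu}\|X^l\|^2\le QU$. Since $|D_\nu-g(y)|\le R+2\|W^\nu\|$, we get $\operatorname{Var}D_\nu\le9QU$. Therefore, uniformly in $y$ and $A$,
$$\Phi(y)=t_0+(t-U)+\frac{(U-t_0)^2}{2U}+O(1).\tag{19}$$

Let $\omega_k=-\max\Psi_k$, which lies in $[0,\sqrt{vk}]$, and let $k_0=\lfloor t_0\rfloor+1$. By (13), $t-U\ge\omega_k-O(1)$, and in particular $\sqrt k\ge\sqrt U-O(1)$. By (12), $\omega_k\ge\omega_{k_0}-2\sqrt v\,(\sqrt{k_0}-\sqrt k)^+$. Hence
$$t-U\ge\omega_{k_0}-2\sqrt v\,|\sqrt{t_0}-\sqrt U|-O(1).$$
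The third term of (19) is at least $\frac12(\sqrt{t_0}-\sqrt U)^2$. Thus $\Phi(y)\ge t_0+\omega_{k_0}-O(1)$ for every $y\ge0$.

For $t=t_0$ and $y=\hat y$, (13) and (15) give $t_0-U=\omega_{k_0}+O(1)=O(\sqrt{t_0})$. By (19), the lower bound is then attained up to $O(1)$.

For $y=t_0\mathbf 1$, Theorem 1 gives $t_0-U=-\sqrt{k_0}\,G_{k_0}(0)+O(1)$. The excess in $\Phi$ is therefore $(G(a^*)-G(0)+o(1))\sqrt{t_0}$. Its coefficient is positive when $a^*\ne0$, and $\sqrt{t_0}$ is proportional to $A^{1/4}$. ∎
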